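# Distinguishing phylogenetic birth–death models from the coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legried and Terhorst proved that phylogenetic birth–death models with $K$ constant pieces are identifiable from trees with more than $8K$ branching events. Their proof treats the model as a coalescent whose merger rate is linear, rather than quadratic, in the number of lineages. We ask whether a tree can reveal this difference. Given one exactly dated tree with $n+1$ tips, we test the $K$-piece birth–death class against Kingman's coalescent with $K$ exponential epochs. The two classes are disjoint as soon as there are three tips. Nevertheless, the smallest achievable error is $n^{-1/16+o(1)}$ whenever $K=o(\log n)$. There is also a threshold at $K\asymp\log n\sqrt{\log\log n}$. Below it the error tends to zero, and above it no test asymptotically beats guessing in the worst case. The number of tips needed to check the birth–death assumption is therefore $\exp\{\Theta(K/\sqrt{\log K})\}$.

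birth–death models | coalescent | identifiability | minimax testing

**Significance.** Dated phylogenies are usually analyzed with either a birth–death model or a coalescent, and the two give different biological meanings to the same tree. We determine how large a tree must be before it can decide between them. The required size grows almost exponentially with the number of epochs in the model.

---

Two families of models dominate the analysis of dated trees. In a phylogenetic birth–death (BD) model, the tree is the ancestry of the sampled survivors of a branching process (1). In Kingman's coalescent, pairs of lineages merge at a rate set by an effective population size (2).

Much is known about inference within each family. Louca and Pennell (3) showed that smooth BD models are unidentifiable. Legried and Terhorst (4) showed that $K$-piece constant models with a known sampling fraction are identifiable once there are more than $8K$ branching events. They later treated piecewise polynomial rates and gave lower bounds for inference within the BD family (5). For the coalescent, Bhaskar and Song (6) proved identifiability of piecewise exponential histories, and refs. 7 and 8 bound the error of testing one history against another.

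The argument of ref. 4 connects the two families. It rewrites the BD likelihood as that of a death process whose rate with $j$ lineages is proportional to $j-1$, where the coalescent has $\binom j2$, and then imports the method of ref. 6. This raises a question that comes before the estimation of rates. If both models are allowed $K$ pieces, how many tips does it take to see whether the rate is linear or quadratic?

Earlier comparisons of the families concern distributions of node ages and the behavior of estimators (9–12). We know of no bound on the sample size needed to test one family against the other. In this paper we find the exact error exponent of that test. We also find, up to a constant factor, the largest $K$ for which it can succeed.

## 1. Preliminaries

A tree has $N=n+1$ tips, all sampled at time $0$, and node ages $0<\tau_n<\dots<\tau_1$. Let $A_t=1+\#\{j:\tau_j>t\}$ be the number of lineages at time $t$ before the present. In both families the ranked topology is uniform and independent of the ages (2, 13), so we discard it. Throughout, $T=\log n$.

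A BD model has positive rates $\lambda,\mu$, a sampling fraction $\rho\in(0,1]$, and an origin $\tau_o$. Put

$$F(t)=1+\rho\int_0^t\lambda(s)e^{\int_0^s(\lambda-\mu)}\,ds,\qquad S(t)=\frac{1/F(t)-1/F(\tau_o)}{1-1/F(\tau_o)}.\tag{1}$$

The pulled birth rate is $F'/F$. Given $N$ tips, the ages are the order statistics of $n$ independent variables with survival function $S$ (ref. 4, equation 5).

Call any function $F$ that increases from $F(0)=1$ to $\infty$, with a positive piecewise continuous derivative, a *clock*. Let $P_F$ be the law of $n$ ordered independent ages with survival function $1/F$. Under $P_F$, the lineage count falls from $j$ to $j-1$ at rate $(j-1)F'/F$. The BD law is $P_{1/S}$. If the function $F$ in Eq. 1 is unbounded, this law is within total variation distance $n/F(\tau_o)$ of $P_F$.

Let $Q_g$ be the coalescent in which the same transition has rate $j(j-1)g(t)$, where $\int g=\infty$. Its effective population size is $1/(2g)$.

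**Definition 1.** $\mathcal B_K$ is the set of BD laws for which $\lambda$ and $\mu$ are piecewise constant with at most $K$ pieces each. $\mathcal C_K$ is the set of laws $Q_g$ for which $\log g$ is piecewise affine with at most $K$ pieces, jumps being allowed. The breakpoints and all other parameters, including $\rho$ and $\tau_o$, are arbitrary.

**Definition 2 (testing risk).** A test is a function $H$ of the tree with values in $[0,1]$, giving the probability of declaring "coalescent." Writing $PH$ for its expectation under $P$, let

$$R(n,K)=\inf_H\Big\{\sup_{P\in\mathcal B_K}PH+\sup_{Q\in\mathcal C_K}Q(1-H)\Big\}.$$

Guessing has risk $1$.

For $n\ge2$ the two classes are disjoint. Indeed, the merger rate with three lineages is twice the rate with two lineages in a BD model, and three times that rate in a coalescent. So the family is identifiable, and $R$ measures how well it can be learned from one tree.

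## 2. Results

**A. The Result of Volz and Frost (10).** For constant rates, Volz and Frost showed that the density of a node age in a deterministic approximation to the exponential-growth coalescent converges to the BD density. The same matching works in general. With $g=F'/N$, both $P_F$ and $Q_g$ have about $N/F(t)$ lineages at time $t$. By Eq. 1, piecewise constant rates make this $g$ piecewise exponential, which explains our choice of $\mathcal C_K$. A test must therefore use the fluctuations of the lineage count around its trend.

If $g$ is unrestricted, even the fluctuations are useless. It is known that a branching diffusion, conditioned on its total mass, has a time-changed Kingman genealogy (14, 15; see also ref. 16). We need the following explicit version.

**Proposition 3.** *Let $(Z_y)_{y\ge1}$ be Brownian motion in $\mathbb R^4$, and let $X_y=|Z_y|^2/2$, where $X_1$ has density $x^Ne^{-x}/N!$. For every clock $F$,*

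$$P_F=\mathbb E\,Q_g,\qquad g(t)=F'(t)/X_{F(t)}.$$

*Proof.* Use $y=F(t)$ as the time variable. The absolute continuity relation for Bessel processes (ref. 17, chapter XI) says that weighting the law of $X$ on $[y,y']$ by

$$(X_{y'}/X_y)^{j-1}\exp\Big(-j(j-1)\int_y^{y'}ds/X_s\Big)$$

gives half the squared norm of Brownian motion in $\mathbb R^{4j}$. That process carries the unnormalized density $x^{2j-1}e^{-x/y}y^{-2j}$ at time $y$ to the same expression at time $y'$. Hence $X$, killed at rate $j(j-1)/X$, carries $u_j(y,x)=x^je^{-x/y}y^{-2j}$ to $u_j(y',x)$.

A merger at time $y$ multiplies $u_j$ by $j(j-1)/x$, which gives $j(j-1)y^{-2}u_{j-1}$. The initial density is $u_N(1,\cdot)/N!$, and $\int u_1\,dx=1$. The ordered merger times therefore have density $n!\prod_jy_j^{-2}$, as they do under $P_F$. ∎

**B. The Error Exponent and the Threshold.** We now state our main results.

**Theorem 4.** *There is a constant $C$ such that $R(n,K)\ge n^{-1/16}e^{-C\sqrt{\log n}}$ for all $n\ge2$ and $K\ge1$. If $K=o(\log n)$, then*

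$$R(n,K)=n^{-1/16+o(1)}.$$

The lower bound holds for every matched pair $P_F$, $Q_{F'/N}$, even when $F$ is known. Thus not knowing $o(\log n)$ rates and breakpoints costs nothing in the exponent. Slightly more pieces make the problem unsolvable.

**Theorem 5.** *There are constants $0<c_0<C_0<\infty$ such that, as $n\to\infty$,*

1) *$R(n,K)\to0$ if $K\le c_0\log n\sqrt{\log\log n}$;*
2) *$R(n,K)\to1$ if $K\ge C_0\log n\sqrt{\log\log n}$.*

*The second statement remains true if $\rho$ is fixed and known and both BD rates are required to lie in any fixed neighborhood of $1/\rho$.*

The proofs are in Appendices A and B. We outline them here.

*Sketch of proof.* Index the nodes by the logarithm of their rank, which ranges over an interval of length $T$. In both families, the standardized fluctuations of the ages approximate an Ornstein–Uhlenbeck process. Its rate of mean reversion is $1/2$ for BD models and $3/2$ for the coalescent. The Chernoff information between these processes is $1/16$ per unit length, which accounts for Theorem 4.

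We remove the unknown rates with a statistic built from five node ages. On a window of logarithmic width of order $h$, its variances under the two families differ by a relative amount of order $h^2$. A breakpoint shifts the statistic by an unknown amount, and a constant fraction of the $T/h$ windows may be shifted. Under such contamination, a Gaussian variance can be recovered to relative accuracy of order $1/\log T$ (18). This suggests $h\asymp(\log T)^{-1/2}$ and $K\asymp T/h$.

For the converse, Proposition 3 shows that a BD tree is a coalescent tree with Brownian noise in $\log g$. We imitate that noise with $O(T\sqrt{\log T})$ jumps, placing some of them in each model. ∎

Several ingredients come from elsewhere. Gaussian limits for the coalescent lineage count go back to Griffiths (19). Estimating a variance through the empirical characteristic function is the method of refs. 18 and 20. Hiding Gaussian noise by adding jumps under both hypotheses is an idea of Jacod and Reiss (20), who used it for Lévy processes.

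## 3. Discussion

A number of tips linear in $K$ suffices for identifiability of $K$-piece BD models (4). Checking from a single tree that the model is a BD model at all requires $\log n\asymp K/\sqrt{\log K}$. Even for fixed $K$, the rate $n^{-1/16}$ is halved only when the tree grows by a factor of $65{,}536$. The reason is that each doubling of the number of lineages contributes a bounded amount of evidence, however many nodes it contains.

This is compatible with decisive comparisons between particular BD and coalescent models. If the fitted models have different lineage-through-time curves, the data can choose between them quickly. Such a comparison measures the fit of the curves, and it need not say which mechanism produced the tree.

Our tests are asymptotic and use exact node ages. The lower bounds also apply to any data generated from the tree by a mechanism common to both hypotheses, such as sequence evolution. We have not determined the constant in Theorem 5, or the rate at which the risk decays when $K$ lies between order $\log n$ and the threshold. We have also not treated serial sampling.

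## Appendix A. Proof of Theorem 4

Below, $E_1,E_2,\dots$ are independent standard exponential variables and $\varphi(u)=e^u-1-u$. Constants $c,C>0$ may change from line to line. All estimates are uniform over $\mathcal B_K\cup\mathcal C_K$.

### A. The Lower Bound

For any test, $PH+Q(1-H)\ge\int\min(dP,dQ)$. For $P=P_F$ and $Q=Q_{F'/N}$, a time change shows that this overlap does not depend on $F$. Take $F=1+t$, which corresponds to $\lambda=\mu=1/\rho$. Then $Q\in\mathcal C_1$, and $P$ is a total variation limit of members of $\mathcal B_1$. So it suffices to bound the overlap.

Measure time by $x=(1+t)/N$. While there are $j+1$ lineages, put $r=j\sqrt{(j+1)/x}$ and $\zeta=\sqrt{(j+1)x}$. The merger rates under $P$ and $Q$ are $r/\zeta$ and $r\zeta$. Let $P^*$ be the law with rate $r$, and let $\zeta_j$ be the value of $\zeta$ just before $\tau_j$. With $\mathcal M=\sum_j\log\zeta_j-\int r\log\zeta\,dx$,

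$$\log\frac{dP^*}{dP}=\mathcal M+\int r\varphi(-\log\zeta)\,dx,\qquad \log\frac{dP^*}{dQ}=-\mathcal M+\int r\varphi(\log\zeta)\,dx.$$

Both are at most $|\mathcal M|+\int r\varphi(|\log\zeta|)\,dx$. Under $P^*$, the last integral has mean $\Sigma=\sum_j\mathbb E\varphi(|\log\zeta_j|)$, and the martingale isometry gives $\mathbb E\mathcal M^2=\sum_j\mathbb E\log^2\zeta_j\le2\Sigma$. By Jensen's inequality,

$$\int\min(dP,dQ)\ge\exp(-\Sigma-\sqrt{2\Sigma}).\tag{2}$$

Under $P^*$,

$$\zeta_j\overset d=\sqrt{j+1}\,\Big(N^{-1/2}+\sum_{k=j}^n\frac{E_k}{2k\sqrt{k+1}}\Big).$$

Thus $\mathbb E\zeta_j=1+O(1/j)$, $\operatorname{Var}\zeta_j\le1/(8j)+O(j^{-2})$, and $\mathbb E(\zeta_j-1)^6=O(j^{-3})$. Also $\mathbb E\zeta_j^{-2}=O(1)$, because $\zeta_j\ge1/2$ if $4j>n$, and $\zeta_j\ge c(E_j+\dots+E_{4j})/j$ otherwise.

Since $\varphi(|\log\zeta|)\le(\zeta-1)^2/2+|\zeta-1|^3/\zeta$, Cauchy–Schwarz bounds the $j$th term of $\Sigma$ by $1/(16j)+O(j^{-3/2})$. Hence $\Sigma\le T/16+O(1)$, and Eq. 2 gives the lower bound.

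### B. A Common Form for Both Classes

Put $m(t)=NS(t)$ for a BD model and $m(t)=(1/N+\int_0^tg)^{-1}$ for a coalescent. Let $\psi$ be the inverse of $m$, a continuous decreasing function on $(0,N)$. Then $\tau_j=\psi(V_j)$, where $V_j=m(\tau_j)$. The images of the breakpoints under $m$ are called *knots*. There are at most $2K$ of them. Set $a=1/2$ for a BD model and $a=3/2$ for a coalescent.

**Lemma 6.** *(i) Between consecutive knots, $-1/\psi'$ is positive and is a product of two real affine functions.*

*(ii) Fix $\epsilon\in(0,1/2)$. The tree can be coupled with a centered stationary Gaussian process $U$ of covariance $e^{-a|s|}/(2a)$ so that, with probability $1-O(1/n)$, for all $v\in[n^\epsilon/2,\,2n^{1-\epsilon}]$,*

$$V_{\lfloor v\rfloor}=v+\sqrt v\,\big(U(\log v)+O(n^{-\epsilon/3})\big),\qquad|U(\log v)|\le T.\tag{3}$$

*Proof.* Between breakpoints, Eq. 1 gives $F'=\alpha+rF$ for constants $\alpha,r$. So $-(1/F)'=(1/F)(\alpha/F+r)$, and $1/F$ is affine in $m$. For the coalescent, apply the same calculation to $1/m$ in place of $F$. This proves (i).

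Write $\Gamma_j=E_1+\dots+E_j$. In the two families, respectively, we may take

$$V_j=N\Gamma_j/\Gamma_N\qquad\text{and}\qquad\frac1{V_j}=\frac1j+\sum_{k=j}^n\frac{E_k-1}{k(k+1)}.$$

The Komlós–Major–Tusnády theorem (21) provides a Brownian motion $W$ with $\max_{j\le N}|\Gamma_j-j-W(j)|\le CT$, with probability $1-O(1/n)$. Gaussian tail bounds give the remaining estimates with the same probability.

In the BD case, $V_{\lfloor v\rfloor}=v+W(v)+O(T+Tvn^{-1/2})$. In the coalescent case, summation by parts gives

$$\frac1{V_{\lfloor v\rfloor}}=\frac1v+\int_v^\infty s^{-2}\,dW(s)+O(Tv^{-2}+Tn^{-3/2}),$$

where the integral is $O(Tv^{-3/2})$. Taking reciprocals in the second case, we obtain Eq. 3 with, respectively,

$$\sqrt v\,U(\log v)=W(v)\qquad\text{and}\qquad\sqrt v\,U(\log v)=-v^2\int_v^\infty s^{-2}\,dW(s).\tag{4}$$

These processes have the stated covariances. ∎

### C. Removing the Unknown Rates

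The *window* with center $v$ and mesh $h$ consists of the five points $v_b=ve^{bh}$, $b=-2,\dots,2$. In the local coordinate $z=(u/v-1)/h$, they are $z_b=(e^{bh}-1)/h$. We set $z_b=b$ when $h=0$. The *shape* of a strictly monotone vector $(t_b)$ is

$$\operatorname{sh}(t)=\Big(\frac{t_b-t_{-2}}{t_2-t_{-2}}\Big)_{b=-1,0,1}.$$

For small $\theta\in\mathbb R^2$ and $\eta\in\mathbb R$, define

$$\psi_\theta(z)=\int_0^z\frac{dx}{1+\theta_1x+\theta_2x^2},\qquad\Phi_h(\theta,\eta)=\operatorname{sh}\big((\psi_\theta(z_b+\eta\mathbf 1_{b=0}))_b\big).$$

At $h=0$ and $(\theta,\eta)=0$, the derivatives of the inner vector are $-b^2/2$, $-b^3/3$, and $\mathbf 1_{b=0}$. The kernel of the derivative of $\operatorname{sh}$ is spanned by $1$ and $b$. These five vectors are linearly independent. So for small $h$, the map $\Phi_h$ has an inverse on a fixed neighborhood of $(1/4,1/2,3/4)$, and this inverse is smooth jointly with $h$.

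Let $w_b=w_b(\theta,h)$ be the partial derivative in $\Delta_b$, at $\Delta=0$, of the $\eta$-coordinate of $\Phi_h^{-1}\big(\operatorname{sh}((\psi_\theta(z_b+\Delta_b))_b)\big)$. Put

$$\xi=\sum_bw_be^{bh/2}U(\log v_b),\qquad\sigma_a^2(\theta)=\operatorname{Var}\xi.$$

**Lemma 7.** *There are $\delta,h_0>0$ such that the following hold for $|\theta|\le\delta$ and $0<h\le h_0$.*

*(i) Every $w_b$ is nonzero, and $\xi$ depends only on the increments of $W$ in $[v_{-2},v_2]$.*

*(ii) The functions $\sigma_{1/2}^2/h$ and $(\sigma_{1/2}^2-\sigma_{3/2}^2)/h^3$ extend to smooth positive functions of $(\theta,h)$ up to $h=0$.*

*Proof.* At $(\theta,h)=0$, the vector $w$ annihilates $1,b,b^2,b^3$ and has $w_0=1$. Hence $w=(1,-4,6,-4,1)/6$ there, and its entries are nonzero nearby.

If $\mathsf m$ is a Möbius map close to the identity, then $1/(\psi_\theta\circ\mathsf m)'$ is again a polynomial of degree at most two. So $\psi_\theta\circ\mathsf m$ is an affine function of some $\psi_{\theta'}$, and the perturbation $\Delta_b=\mathsf m(z_b)-z_b$ leaves $\eta=0$. Differentiate at $s=0$ along $\mathsf m(z)=z+s$, $(1+s)z$, and $z/(1-sz)$. With $x_b=e^{bh}=1+hz_b$, this gives

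$$\sum_bw_b=\sum_bw_bx_b=\sum_bw_bx_b^2=0.\tag{5}$$

Eqs. 4 and 5 prove (i).

For $x\le x'$, the covariance of $\sqrt x\,U(\log x)$ and $\sqrt{x'}\,U(\log x')$ is $x$ if $a=1/2$, and $x^2/(3x')$ if $a=3/2$. Moreover,

$$x-\frac{x^2}{3x'}=\frac{|x-x'|^3}{6xx'}+\frac{x+x'}2-\frac16\Big(\frac{x^2}{x'}+\frac{x'^2}x\Big).$$

By Eq. 5,

$$\sigma_{1/2}^2=-\frac h2\sum_{b,b'}w_bw_{b'}|z_b-z_{b'}|,\qquad\sigma_{1/2}^2-\sigma_{3/2}^2=\frac{h^3}6\sum_{b,b'}w_bw_{b'}\frac{|z_b-z_{b'}|^3}{x_bx_{b'}}.$$

At $(\theta,h)=0$ the double sums equal $-10/9$ and $8/9$. Continuity gives (ii). ∎

Call a window *clean* if $[ve^{-Dh},ve^{Dh}]$ contains no knot. Here $D$ is a large constant, and we decrease $h_0$ so that $Dh_0\le1$. By Lemma 6(i), on a clean window $1/\psi'$ is proportional to $(1+\alpha z)(1+\beta z)$ with $|\alpha|,|\beta|\le2/D$. So for $D$ large enough, $\psi$ is there an affine function of $\psi_\theta$ for some $|\theta|\le\delta/2$.

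From the tree we compute, when they are defined,

$$(\hat\theta,\hat\eta)=\Phi_h^{-1}\big(\operatorname{sh}((\tau_{\lfloor v_b\rfloor})_b)\big),\qquad\hat\xi=h\sqrt v\,\hat\eta.$$

Suppose that $1/T\le h\le h_0$ and Eq. 3 holds. On a clean window, Taylor expansion with $\Delta_b=(V_{\lfloor v_b\rfloor}-v_b)/(hv)$ gives

$$\hat\theta=\theta+O(n^{-c}),\qquad\hat\xi=\xi+O(n^{-c}).\tag{6}$$

### D. The Upper Bound

Fix $\epsilon$, $h\le h_0$, an integer $L\ge5$, and $B>0$. Divide the points $n^\epsilon e^{ih}$ in $[n^\epsilon,n^{1-\epsilon}]$ into $M=(1-2\epsilon)T/(Lh)+O(1)$ blocks of $L$ consecutive points. Each block contains $L-4$ windows, and we call it clean if they all are. Only $O(K)=o(T)$ blocks are not clean.

In a clean block, the variables $\xi$ form a vector $\boldsymbol\xi=\mathbf J\mathbf U$, where $\mathbf U$ lists the $L$ values of $U$. The band matrix $\mathbf J$ depends on the parameters $\boldsymbol\theta$ of the windows. By Lemma 7(i), it has rank $L-4$, and different blocks give independent vectors. Let $p_a$ be the Gaussian density of $\boldsymbol\xi$ for a given $\boldsymbol\theta$.

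**Lemma 8.** *Let $\mathcal I=\sup_{\boldsymbol\theta}\int p_{3/2}^{3/8}\,p_{1/2}^{5/8}$. Then $-\log\mathcal I\ge Lh/16-CLh^2-C_h$, where $C$ is absolute and $C_h$ depends only on $h$.*

*Proof.* First consider the same integral for the full vector $\mathbf U$. If $\Omega_a$ is its precision matrix, the negative logarithm of the integral is

$$\tfrac12\Big[\log\det\big(\tfrac38\Omega_{3/2}+\tfrac58\Omega_{1/2}\big)-\tfrac38\log\det\Omega_{3/2}-\tfrac58\log\det\Omega_{1/2}\Big].\tag{7}$$

Let $\mathbf T(\gamma,\vartheta)$ be the tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(\vartheta,2\cosh\gamma,\dots,2\cosh\gamma,\vartheta)$. Its determinant is

$$\frac{(\vartheta-e^{-\gamma})^2e^{(L-1)\gamma}-(\vartheta-e^{\gamma})^2e^{-(L-1)\gamma}}{2\sinh\gamma},$$

whose logarithm is $L\gamma+O_{\gamma,\vartheta}(1)$ for $\gamma>0$ and $\vartheta\ge1$.

Since $\mathbf U$ is a first-order autoregression, $\Omega_a=(a/\sinh ah)\,\mathbf T(ah,e^{ah})$. The convex combination in Eq. 7 is therefore a multiple of $\mathbf T(\bar ah,\vartheta)$, with $\vartheta\ge1$ and

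$$\bar a^2=\tfrac38\cdot\tfrac94+\tfrac58\cdot\tfrac14+O(h^2)=1+O(h^2).$$

All three scalar multipliers are $h^{-1}(1+O(h^2))$. So Eq. 7 equals

$$\tfrac{Lh}2\big(1-\tfrac38\cdot\tfrac32-\tfrac58\cdot\tfrac12\big)+O(Lh^2)+O_h(1)=\tfrac{Lh}{16}+O(Lh^2)+O_h(1).$$

Eq. 7 also equals $\sum_i\ell(\kappa_i)$. Here the $\kappa_i$ are the eigenvalues of the covariance for $a=3/2$ relative to that for $a=1/2$, and $\ell(\kappa)=\frac12[\log(\frac38+\frac58\kappa)-\frac58\log\kappa]$. The spectral densities are $1/(2\pi(a^2+\omega^2))$, so $\kappa_i\in[1/9,1]$. On this interval $\ell$ is nonnegative and decreasing. Passing to $\mathbf J\mathbf U$ restricts both covariance forms to a subspace of codimension four. By Cauchy interlacing, the sum decreases by at most $4\ell(1/9)$. ∎

Give each block the score $\log(p_{3/2}/p_{1/2})$, evaluated at $(\hat{\boldsymbol\theta},\hat{\boldsymbol\xi})$ and truncated to $[-B,B]$. Give it the score $0$ if some $\hat\theta$ is undefined or has $|\hat\theta|>\delta$. Declare "coalescent" when the total is positive.

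The log-likelihood ratio is quadratic in $\boldsymbol\xi$, with coefficients smooth in $\boldsymbol\theta$. By Eqs. 3 and 6, with probability $1-O(1/n)$ the total is within $o(T)$ of the sum, over clean blocks, of the independent scores evaluated at $(\boldsymbol\theta,\boldsymbol\xi)$. Apply the exponential Markov inequality with exponent $3/8$ under a BD model and $-5/8$ under a coalescent. Truncation adds at most $e^{-3B/8}$ to each moment generating function, so

$$R(n,K)\le O(1/n)+e^{o(T)}\big(\mathcal I+e^{-3B/8}\big)^M.$$

Let $n\to\infty$, then $B\to\infty$, then $L\to\infty$, and finally $h,\epsilon\to0$. Lemma 8 gives $\limsup T^{-1}\log R(n,K)\le-1/16$. This completes the proof of Theorem 4. ∎

## Appendix B. Proof of Theorem 5

### A. A Test Below the Threshold

Take $\epsilon=1/3$ and $h=B/\sqrt{\log T}$. Define

$$\omega(\theta)^2=\frac2{\sigma_{1/2}^2(\theta)-\sigma_{3/2}^2(\theta)},\qquad\kappa(\theta)=\exp\big(\omega(\theta)^2\sigma_{3/2}^2(\theta)/2\big).$$

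By Lemma 7, $\omega$ and its gradient are $O(h^{-3/2})$, while $\log\kappa$ and its gradient are $O(h^{-2})$. Fix the constant $B$ so large that $\kappa\le T^{1/4}$.

Use the $M=\lfloor T/(15h)\rfloor$ disjoint windows with centers $\exp(T/3+5ih+u_0)$, $1\le i\le M$, where the test draws $u_0$ uniformly from $[0,h]$. At most $2K(2D+1)$ of them are not clean. If $c_0$ is small enough, this is at most $M/10$. With probability $1-O(KT^{-2}/h)\to1$, no knot is within logarithmic distance $T^{-2}$ of any point of a window. Fix such a $u_0$, and work on the event in Eq. 3.

A knot can alter the variance of $\hat\xi$ as well as its mean. We screen out this possibility by estimating slopes. Define the *profile* $\pi\in\mathbb R^8$ of a window to consist of $\operatorname{sh}((\psi(v_b))_b)$ and the five numbers

$$s_b=\frac{hv\,\psi'(v_b)}{\psi(v_2)-\psi(v_{-2})}.$$

Estimate it by $\hat\pi$, replacing $\psi(v_b)$ by $\tau_{\lfloor v_b\rfloor}$ and $\psi'(v_b)$ by $v_b^{-3/4}(\tau_{\lfloor v_b+v_b^{3/4}\rfloor}-\tau_{\lfloor v_b\rfloor})$.

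By Lemma 6(i), $|(\log|\psi'|)'|\le CT^2/v$ within distance $v/(4T^2)$ of each $v_b$. Since $\psi$ is monotone, it follows that $0<s_b\le CT^2$. It also follows that $\psi'(u)=\psi'(v_b)(1+O(n^{-c}))$ for $|u-v_b|\le2v_b^{3/4}$. Therefore, in every window,

$$\frac{\tau_{\lfloor v_b\rfloor}-\psi(v_b)}{\psi(v_2)-\psi(v_{-2})}=\frac{s_be^{bh/2}}{h\sqrt v}\big(U(\log v_b)+O(n^{-c})\big),\qquad\hat\pi=\pi+O(n^{-c}).\tag{8}$$

Let $\Pi$ be the set of profiles of the functions $\psi_\theta$ with $|\theta|\le\delta/2$, and put $\chi(\pi)=(1-T^3\operatorname{dist}(\pi,\Pi))_+$. Declare "coalescent" if

$$\Xi=\frac1M\sum_{i=1}^M\chi(\hat\pi_i)\,\kappa(\hat\theta_i)\cos\big(\omega(\hat\theta_i)\hat\xi_i\big)>\frac12.$$

Terms with $\chi(\hat\pi_i)=0$ are zero. The other terms are well defined for large $n$.

Consider a window in which $\chi(\pi)$ or $\chi(\hat\pi)$ is positive. Then $\operatorname{dist}(\pi,\Pi)\le2T^{-3}$, and so $s_b=O(1)$. Put $(\theta,\eta)=\Phi_h^{-1}(\operatorname{sh}((\psi(v_b))_b))$ and $d=h\sqrt v\,\eta$. These quantities are deterministic, and $\eta=O(T^{-3})$. By Eq. 8 and Taylor expansion,

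$$\hat\theta-\theta=O\Big(\frac T{h\sqrt v}\Big),\qquad\hat\xi=d+\sum_b\tilde w_be^{bh/2}U(\log v_b)+O(n^{-c}).$$

Here $\tilde w$ is a smooth function of $(\pi,h)$ that equals $w(\theta,h)$ on $\Pi$. Hence $\tilde w=w(\theta,h)+O(T^{-3})$ and $\hat\xi=d+\xi+O(T^{-2})$. Also $|\hat\theta-\theta|\,|d|=O(T^{-2})$. The bounds on $\omega$ and $\kappa$ now give

$$\Xi=\frac1M\sum_i\chi(\pi_i)\,\kappa(\theta_i)\cos\big(\omega(\theta_i)(d_i+\xi_i)\big)+o(1).$$

The terms of this sum are independent by Lemma 7(i) and bounded by $T^{1/4}$. Their average therefore has variance at most $T^{1/2}/M\to0$.

The $i$th term has mean $\chi(\pi_i)\cos(\omega(\theta_i)d_i)$ under a coalescent, and $e^{-1}$ times this expression under a BD model. Clean windows have $\chi=1$ and $d=0$. The mean of the average is thus at least $8/10$ under a coalescent and at most $e^{-1}$ under a BD model. Chebyshev's inequality proves the first statement of Theorem 5.

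### B. Imitating Gaussian Noise by Jumps

**Lemma 9.** *Let $p\ge1$ be an integer and let $\sigma^2\le c/p$, with $c$ a small absolute constant. There are random variables $\alpha,\beta$, bounded by $\sqrt p$ and each nonzero with probability at most $Cp\sigma^2$, with the following property. Suppose that $\Psi$ is entire, maps $\mathbb R$ into $[0,1]$, and satisfies $|\Psi(z)|\le e^{(\operatorname{Im}z)^2}$ for $|\operatorname{Re}z|\le4\sqrt p$. If $G$ is standard normal and independent of $\beta$, then*

$$|\mathbb E\Psi(\beta+\sigma G)-\mathbb E\Psi(\alpha)|\le C(\sigma^2e^{-p}+p\sigma^4).$$

*Proof.* Put $d=1/(e\sqrt p)$, and let $q$ be the polynomial of degree at most $2p$ interpolating $\Psi$ at the points $jd$, $|j|\le p$. Lagrange's formula gives

$$q''(0)=\sum_{j\ne0}c_j\big(\Psi(jd)-\Psi(0)\big),\qquad|c_j|=\frac{2(p!)^2}{(jd)^2(p-j)!\,(p+j)!}\le\frac2{(jd)^2}.$$

The interpolation remainder, with Cauchy's estimate on circles of radius $\sqrt{p+1}$, gives

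$$|q''(0)-\Psi''(0)|\le2(p!)^2d^{2p}\max_{|x|\le pd}\frac{|\Psi^{(2p+2)}(x)|}{(2p+2)!}\le2(p!)^2d^{2p}\Big(\frac e{p+1}\Big)^{p+1}\le Ce^{-p}.$$

For $j\neq0$, set $\mathbb P(\alpha=jd)=\sigma^2c_j^+/2$ and $\mathbb P(\beta=jd)=\sigma^2c_j^-/2$, and put the remaining mass at $0$. This is possible because $\sum|c_j|\le Cp$. Then $\mathbb E\Psi(\alpha)-\mathbb E\Psi(\beta)=\sigma^2q''(0)/2$.

By Cauchy's estimate, the first four derivatives of $\Psi$ are bounded by an absolute constant on $|x|\le\sqrt p+1$. Since $\Psi$ is bounded on $\mathbb R$, Taylor expansion gives

$$\mathbb E\Psi(\beta+\sigma G)-\mathbb E\Psi(\beta)=\tfrac{\sigma^2}2\mathbb E\Psi''(\beta)+O(\sigma^4)=\tfrac{\sigma^2}2\Psi''(0)+O(p\sigma^4).$$

Subtracting the two identities proves the lemma. ∎

From here on, time is $y=1+t$, and we write $Q^f$ for $Q_{\exp f}$. Set

$$h=(\log T)^{-1/2},\quad k=\lceil T^2\rceil,\quad p=\lceil2\log T\rceil,\quad\sigma^2=24h^2/k,\quad Y=N\log T.$$

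Let $y_i=(1+h)^i$ and $m_i=N/y_i$. Let $M$ be the first index with $m_M\le\exp(T^{1/4})$, so that $M\asymp T\sqrt{\log T}$. Define the event

$$\mathcal G=\{A_Y=1,\ \ A_{y_i}\le2m_i\text{ for all }0\le i<M\}.$$

A test that vanishes outside $\mathcal G$ depends only on the process on $[1,Y]$. In the next lemma, all laws are restricted to that interval.

**Lemma 10.** *(i) Suppose that $e^f\ge1/(\Lambda N)$ with $\Lambda\ge1$, and that $|f-\tilde f|\le\epsilon_r\le1$ on $[2^r,2^{r+1})$ for each $r\geq 0$. Then $\operatorname{KL}(Q^f\|Q^{\tilde f})\le\Lambda N\sum_r2^{-r}\epsilon_r^2$.*

*(ii) Let $H$ be a test vanishing outside $\mathcal G$, and let $i<M$. Suppose that $e^f\le2/N$ on $[y_i,y_{i+1})$, and that $\phi$ is supported there with $|\phi|\le1$. Then $x\mapsto Q^{f+x\phi}H$ extends to an entire function, bounded by $\exp(12hm_i(\operatorname{Im}x)^2)$ for $|\operatorname{Re}x|\le1$.*

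*Proof.* The divergence equals $\mathbb E\int A(A-1)e^f\varphi(\tilde f-f)\,dy$, and $\varphi(x)\le x^2$ for $|x|\le1$. The expected number of mergers after time $y$ is at most $u(y)=\mathbb EA_y-1$. Jensen's inequality gives $u'\le-e^fu^2$, so $u(y)\le\Lambda N/y$. This proves (i).

For (ii), the likelihood ratio with respect to $Q^f$ is

$$L_x=\exp\Big(x\sum_j\phi(1+\tau_j)-\int A(A-1)e^f(e^{x\phi}-1)\,dy\Big).$$

It is entire in $x$ and locally bounded, uniformly over trees. Moreover,

$$|L_x|=L_{\operatorname{Re}x}\exp\Big(\int A(A-1)e^{f+\phi\operatorname{Re}x}\big(1-\cos(\phi\operatorname{Im}x)\big)\,dy\Big).$$

On $\mathcal G$, the last integral is at most $4m_i^2(2e/N)hy_i(\operatorname{Im}x)^2/2\le12hm_i(\operatorname{Im}x)^2$. Since $L_{\operatorname{Re}x}$ has mean one, (ii) follows. ∎

### C. Two Indistinguishable Priors

For $0\le i<M$ and $0\le l\le k$, put $y_{il}=y_i(1+lh/k)$. For $l\ge1$, define

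$$\phi_{il}(y)=\mathbf 1_{[y_i,y_{i+1})}(y)\Big(\mathbf 1_{y\ge y_{il}}-\frac{y-y_i}{hy_i}\Big),\qquad\langle x\rangle=\sum_{i,l}\frac{x_{il}\,\phi_{il}}{\sqrt{12hm_i}},$$

where $x=(x_{il})$ is any array. Since $m_i>\exp(T^{1/4})$,

$$\max|x_{il}|\le T\quad\Longrightarrow\quad\sum_{i,l}\frac{|x_{il}|}{\sqrt{12hm_i}}=O(T^{-10}).\tag{9}$$

Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be arrays of independent copies of the variables in Lemma 9. As $kp\sigma^2=O(1)$, each array has $O(M)$ nonzero entries with probability tending to one.

*Step 1: The BD prior.* Define a clock by $F(1)=1$ and $F'=\exp\langle\boldsymbol\beta\rangle$. Let $r$ be the piecewise constant slope of $\langle\boldsymbol\beta\rangle$, and set

$$\lambda=\rho^{-1}F'e^{-\int_1^yr},\qquad\mu=\lambda-r.$$

These rates are piecewise constant and produce $F$ through Eq. 1. By Eq. 9, they equal $1/\rho+o(1)$ uniformly, and $F(y)=y(1+O(T^{-10}))$. With probability tending to one, they have $O(M)$ pieces.

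Place the origin at $y=Y$. The resulting BD law is within $n/F(Y)=o(1)$ of $P_F$ in total variation. Under $P_F$, the variable $A_y-1$ is binomial with parameters $n$ and $1/F(y)$. Hence $P_F(\mathcal G^c)\le n/F(Y)+\sum_iC/m_i=o(1)$.

By Proposition 3, $\mathbb EP_F=\mathbb EQ^f$, where $f(y)=\langle\boldsymbol\beta\rangle(y)-\log X_{F(y)}$ and $X$ is independent of $\boldsymbol\beta$.

*Step 2: Isolating the Gaussian noise.* Start $Z$ at $(\sqrt{2X_1},0,0,0)$. On $[1,y_M]$, realize the first coordinate of $Z_y-Z_1$ as

$$W=\mathcal LW'+(W''-\mathcal LW'').$$

Here $W',W''$ are independent Brownian motions started from $0$ at time $1$, and $\mathcal L$ is linear interpolation at the points $y_i$. The variables

$$G_{il}=-\frac{W''(y_{il})-W''(y_{i,l-1})}{\sqrt{hy_i/k}}$$

are independent and standard normal. If $[y]$ is the last point $y_{il}\le y$, then on $[1,y_M)$,

$$\langle\sigma\mathbf G\rangle(y)=-\sqrt{2/N}\,\big(W''([y])-\mathcal LW''(y)\big).\tag{10}$$

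Define $f_0=-\log X_1-\sqrt{2/N}\,\mathcal LW'$ on $[1,y_M)$. Divide $[y_M,Y]$ into $\lceil T\rceil$ intervals of equal logarithmic length, which is at most $2T^{-3/4}$. On each of them, let $f_0$ be the value of $-\log X$ at the left endpoint, and keep the last value after $Y$. Then $f_0$ is piecewise affine with $O(M)$ pieces. It is independent of $(\boldsymbol\beta,\mathbf G)$, because $W(y_M)=W'(y_M)$.

The following hold with probability tending to one:

- $|X_1/N-1|\le N^{-1/3}$.
- $\inf_y|Z_y|\ge\sqrt N/\log T$. Indeed, Brownian motion in $\mathbb R^4$ started at radius $r_0$ reaches a smaller radius $r_1$ with probability $(r_1/r_0)^2$.
- For $\gamma\in\{T^{-2},3T^{-3/4},1\}$ and all $1\le y\le2Y$, the oscillations of $Z,W',W''$ on $[y,(1+\gamma)y]$ are at most $\sqrt{\gamma y}\log T$. This follows from a union bound over $O(T^3)$ intervals, each with failure probability $O(e^{-c\log^2T})$.

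On this event, $|Z_y-Z_1|\le C\sqrt y\log T$ for $y\le 2Y$, so $e^f\ge1/(N\log^4T)$ on $[1,Y]$. Also

$$|\log X_y-\log X_{y'}|\le2N^{-1/2}|Z_y-Z_{y'}|\log T.$$

This controls both the replacement of $F(y)$ by $y$ and the step approximation on $[y_M,Y]$. On $[1,y_M]$ we have $y/N\le2\exp(-T^{1/4})$ and

$$\log X_y=\log X_1+\sqrt{2/X_1}\,W(y)+O(yN^{-1}\log^2T).$$

Combining these estimates with Eq. 10 gives

$$\big|f-f_0-\langle\boldsymbol\beta+\sigma\mathbf G\rangle\big|\le\sqrt{y/N}\,\log^3T\times\begin{cases}T^{-1},&1\le y<y_M,\\ T^{-3/8},&y_M\le y\le Y.\end{cases}$$

The two ranges meet $O(T)$ and $O(T^{1/4})$ dyadic intervals, respectively. By Lemma 10(i), the divergence between the corresponding coalescents is $O(T^{-1/2}\log^{10}T)$. Pinsker's inequality gives, uniformly over tests $H$ vanishing outside $\mathcal G$,

$$\mathbb EP_FH=\mathbb EQ^{f_0+\langle\boldsymbol\beta+\sigma\mathbf G\rangle}H+o(1).\tag{11}$$

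*Step 3: The coalescent prior.* With probability tending to one, $e^{f_0}\le3/(2N)$ on $[1,y_M)$. Condition on such an $f_0$. Following Lindeberg's method, replace the $Mk$ variables $\beta_{il}+\sigma G_{il}$ by independent $\alpha_{il}$, one at a time.

At each step, condition on all the other coordinates. Except with probability $2Mke^{-T^2/2}$, they are bounded by $T$. Then Eq. 9 shows that the intensity, with the current coordinate set to zero, is at most $2/N$ on $[y_i,y_{i+1})$. Since $4\sqrt p\le\sqrt{12hm_i}$, Lemma 10(ii) shows that the expectation of $H$, as a function of the current coordinate, satisfies the hypotheses of Lemma 9. The total change over all steps is at most

$$CMk(\sigma^2e^{-p}+p\sigma^4)+2(Mk)^2e^{-T^2/2}=o(1).$$

Together with Eq. 11, this gives

$$\mathbb EP_FH=\mathbb EQ^{f_0+\langle\boldsymbol\alpha\rangle}H+o(1).\tag{12}$$

With probability tending to one, $f_0+\langle\boldsymbol\alpha\rangle$ is piecewise affine with $O(M)$ pieces. So for $C_0$ large enough, the two priors give mass $1-o(1)$ to $\mathcal B_K$ and $\mathcal C_K$, respectively.

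Finally, let $H$ be any test. Apply Eq. 12 to $(1-H)\mathbf 1_{\mathcal G}$ and use Step 1:

$$\sup_{Q\in\mathcal C_K}Q(1-H)\ \ge\ \mathbb EP_F\big[(1-H)\mathbf 1_{\mathcal G}\big]-o(1)\ \ge\ 1-\sup_{P\in\mathcal B_K}PH-o(1).$$

The error terms do not depend on $H$, so $R(n,K)\to1$. The BD prior uses a single value of $\rho$ and rates $1/\rho+o(1)$, which proves the last assertion of Theorem 5. ∎
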